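# Well-conditioned solutions of linear evolution equations with discrete spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relative conditioning of $y_0\mapsto e^{tA}y_0$ when $A$ generates a $C_0$-semigroup on a complex Banach space. For a matrix, the condition number $K(t,y_0)$ is bounded in time exactly when $y_0$ satisfies the Rightmost Last Generalized Eigenvector (RLGE) condition. In infinite dimensions it may be unbounded for every $y_0$. We assume that the growth bound $r$ is finite and that the spectrum on the line $\operatorname{Re}z=r$, possibly empty or infinite, consists of poles of the resolvent. Suppose that $K(t,y_0)$ is bounded for *one* $y_0$, even just on a time mesh with bounded gaps. We prove that there are poles on the line, that their orders have a finite maximum $L+1$, and that $\|e^{tA}\|\asymp t^Le^{rt}$. Moreover, the condition number of *every* initial value is bounded if the RLGE condition holds, and tends to infinity otherwise. Hilbert space examples show that the result fails on every mesh with unbounded gaps, and that poles cannot be replaced by isolated singularities. One example has empty spectrum and $r=0$, yet $\|e^{tA}A^{-1}\|/\|e^{tA}\|$ does not tend to zero.

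## 1. Introduction

Consider the linear evolution equation
$$
y'(t)=Ay(t),\quad t\ge 0,\qquad y(0)=y_0, \tag{1}
$$
where $A$ generates a $C_0$-semigroup $e^{tA}$ on a complex Banach space $X$. Our subject is the long-time effect of a relative error in $y_0$ on the relative error of $y(t)=e^{tA}y_0$.

Maset [9] described this effect for a matrix $A$. The worst magnification of the error is bounded in time if $y_0$ satisfies the generic RLGE condition, and it diverges otherwise. Infinite-dimensional equations are listed in [9] among the possible extensions. For an eventually compact semigroup whose generator has non-empty spectrum, the extension follows from the usual spectral decomposition [6, Section V.3].

Hyperbolic equations and neutral delay equations are different. Their resolvent is often compact, but they may have infinitely many rightmost eigenvalues, or none. In addition, the eigenvalues need not determine the growth of $\|e^{tA}\|$. We therefore reverse the question of [9]:

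*If a single solution of (1) is known to be well-conditioned, perhaps only at the points of a time mesh, what follows for all the other solutions?*

Let
$$
r:=\lim_{t\to+\infty}\frac1t\log\|e^{tA}\|,\qquad \Lambda_1:=\sigma(A)\cap(r+\mathrm i\mathbb R).
$$
We answer the question under the following assumption.

**(P)** The growth bound $r$ is finite, and every point of $\Lambda_1$ is a pole of the resolvent.

For finite $r$, this holds whenever the resolvent is compact. It does not require $\Lambda_1$ to be non-empty or finite, and it involves no basis property of the eigenvectors and no resolvent estimate. Under (P), one solution that is well-conditioned on a mesh with bounded gaps forces the growth law $\|e^{tA}\|\asymp t^Le^{rt}$, with $L$ an integer. It also forces the RLGE alternative for all initial values (Theorem 4).

The closest earlier work concerns *maximal asymptotics*, that is, solutions with $\|y(t)\|\ge c\|e^{tA}\|$. Sklyar [10] proved that no such solution exists if $\Lambda_1$ is at most countable and contains no eigenvalue of $A^*$; see also [11]. Thus, when the condition number is bounded on the whole half-line, the conclusion $\Lambda_1\neq\emptyset$ in Theorem 4 is due to him. For stability theorems relative to a regular growth rate, see [8] and [13].

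Sklyar, Polak and Wasilewski [12, Theorem 3] compare smooth solutions with a log-concave majorant of $\|e^{tA}\|$. Under (P), their theorem shows that a maximal asymptotics forces $\|e^{tA}\|=O(t^le^{rt})$ for some $l$, along some sequence of times. Here we determine the order at all large times and classify all initial values. The growth law is also proved for observables $Ce^{tA}$, whose norms need not be submultiplicative (Theorem 3).

The paper [12] also considers the following relative form of a theorem of Batty [2] on bounded semigroups:
$$
r>-\infty,\ \ \Lambda_1=\emptyset\quad\Longrightarrow\quad \frac{\|e^{tA}(A-rI)^{-1}\|}{\|e^{tA}\|}\to0. \tag{2}
$$
It is proved there for sufficiently regular $\|e^{tA}\|$. Our study of meshes with unbounded gaps shows that (2) is false in general (Corollary 12).

### 1.1. The condition numbers

Let $\widehat y_0:=y_0/\|y_0\|$, and let the unit vector $\widehat z_0$ be the direction of the perturbation. As in [9], the directional pointwise and the pointwise condition numbers are
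$$
K(t,y_0,\widehat z_0):=\frac{\|e^{tA}\widehat z_0\|}{\|e^{tA}\widehat y_0\|},\qquad K(t,y_0):=\frac{\|e^{tA}\|}{\|e^{tA}\widehat y_0\|}.
$$
For an observable, that is, a bounded operator $C$ from $X$ to a Banach space $Y$, we set
$$
K_C(t,y_0):=\frac{\|Ce^{tA}\|}{\|Ce^{tA}\widehat y_0\|}.
$$
A quotient with zero denominator is $+\infty$. We call $y_0\ne0$ *well-conditioned* if $K(t,y_0)$ is bounded on $[0,+\infty)$.

A *mesh* is a closed unbounded set $S\subseteq[0,+\infty)$ containing $0$. We write $t^-:=\max(S\cap[0,t])$. The mesh has *bounded gaps* if $\sup_t(t-t^-)<+\infty$. The half-line itself and the sets $\{0,h,2h,\dots\}$ are examples.

### 1.2. Plan of the paper

Section 2 proves a Tauberian theorem and derives asymptotic forms from it. Section 3 contains the main theorem. Section 4 asks whether its assumptions can be weakened, and Section 5 collects the conclusions. One technical construction is placed in Appendix A.

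## 2. Asymptotic forms

In finite dimensions, asymptotic forms are read from the Jordan form. Here they have to be extracted from the bound on the condition number.

### 2.1. Notations

We write $f\sim g$ if $\|f(t)-g(t)\|/\|g(t)\|\to0$ as $t\to+\infty$. For positive functions, $f\asymp g$ means that $f/g$ and $g/f$ are bounded for large $t$. The Laplace and Fourier transforms are
$$
\mathcal Lf(z)=\int_0^\infty e^{-zt}f(t)\,dt,\qquad \mathcal Ff(\xi)=\int_{\mathbb R}e^{-\mathrm i\xi t}f(t)\,dt.
$$

A function $q:\mathbb R\to Y$ is *almost periodic* if it is a uniform limit of trigonometric polynomials. For each $\varepsilon>0$, the numbers $s$ with $\|q(\cdot+s)-q\|_\infty\le\varepsilon$ then meet every interval of some fixed length [1, Section 4.5]. In particular,
$$
\limsup_{t\to+\infty}\|q(t)\|=\sup_{t\in\mathbb R}\|q(t)\|,\qquad \liminf_{t\to+\infty}\|q(t)\|=\inf_{t\in\mathbb R}\|q(t)\|. \tag{3}
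$$

### 2.2. The asymptotic form of a function

The Tauberian condition in the next theorem says that a small time shift causes a small *relative* error. No order of growth is prescribed.

**Theorem 1.** *Let $f:[0,+\infty)\to Y$ be continuous, with $\alpha:=\limsup_{t\to+\infty}t^{-1}\log\|f(t)\|$ finite. Suppose that:*

1. *$\mathcal Lf$ extends meromorphically to an open set containing $\{\operatorname{Re}z\ge\alpha\}$;*
2. *there are $\ell\ge0$ and a function $\eta$, with $\eta(h)\to0$ as $h\downarrow0$, such that*
$$
\|f(t+h)-f(t)\|\le\eta(h)\max_{t-\ell\le s\le t}\|f(s)\|,\qquad t\ge\ell,\ \ 0<h\le1. \tag{4}
$$

*Then $\mathcal Lf$ has poles on $\operatorname{Re}z=\alpha$, their orders have a finite maximum $L+1$, and*
$$
f(t)=e^{\alpha t}\frac{t^L}{L!}\big(q(t)+o(1)\big),\qquad t\to+\infty,
$$
*where $q\ne0$ is almost periodic. If $c_\omega$ is the coefficient of $(z-\alpha-\mathrm i\omega)^{-L-1}$ in the Laurent expansion of $\mathcal Lf$ at $\alpha+\mathrm i\omega$, then, uniformly in $t$,*
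$$
q(t)=\lim_{R\to\infty}q_R(t),\qquad q_R(t):=\sum_{|\omega|\le R}\Big(1-\frac{|\omega|}R\Big)e^{\mathrm i\omega t}c_\omega. \tag{5}
$$

*Proof.* Multiplication by $e^{-\alpha t}$ preserves (4), with another $\eta$. Hence we may assume $\alpha=0$. Extend $f$ by zero to $t<0$ and, for large $\tau$, set
$$
\gamma_\tau(t):=e^{-(t-\tau)^2/\tau},\qquad F_\tau:=\gamma_\tau f,\qquad N(\tau):=\|F_\tau\|_\infty.
$$
We have $\|f(\tau)\|\le N(\tau)<+\infty$.

*Step 1: high frequencies.* If $|t-\tau|\ge\tau/4$, then $(t-\tau)^2/\tau\ge|t-\tau|/4$ and $t\le5|t-\tau|$. Since $\|f(t)\|=O(e^{t/40})$, we have $\|F_\tau(t)\|=O(e^{-\tau/32})$ uniformly for such $t$.

If $|t-\tau|\le\tau/2$ and $\tau\ge2\ell+4$, then $[t-\ell,t+1]\subseteq[0,2\tau]$. On this interval $|(\log\gamma_\tau)'|\le2$, so (4) gives
$$
\|F_\tau(t+h)-F_\tau(t)\|\le\eta_1(h)N(\tau),\qquad \eta_1(h):=e^{2(\ell+1)}\eta(h)+e^{2h}-1.
$$
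The two cases together yield
$$
\|F_\tau(\cdot+h)-F_\tau\|_\infty\le\eta_1(|h|)N(\tau)+O(e^{-\tau/32}),\qquad 0<|h|\le1. \tag{6}
$$

Let $\phi_R$ be the Fejér kernel, the probability density with $\mathcal F\phi_R(\xi)=(1-|\xi|/R)_+$. Use (6) for $|h|\le R^{-1/2}$ and the bound $2N(\tau)$ for the other $h$. For large $R$ we obtain
$$
\|F_\tau-\phi_R*F_\tau\|_\infty\le\delta_RN(\tau)+O(e^{-\tau/32}), \tag{7}
$$
where $\delta_R$ is independent of $\tau$ and $\delta_R\to0$ as $R\to\infty$.

*Step 2: low frequencies.* Fix $R$. The function $\mathcal Lf$ has finitely many poles in $[-\mathrm iR,\mathrm iR]$. Let $p_R$ be the exponential polynomial whose Laplace transform is the sum of their principal parts, extended by zero to $t<0$. Put $g:=f-p_R$.

Choose $b\in(0,1)$ such that $\mathcal Lg$ is holomorphic near the rectangle $|\operatorname{Re}z|\le b$, $|\operatorname{Im}z|\le R+b$, and put $a:=b^2/16$. The Gaussian integral and Fubini's theorem give
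$$
\mathcal F(\gamma_\tau g)(\xi)=\frac{\sqrt\tau}{2\mathrm i\sqrt\pi}\int_{\operatorname{Re}z=a}e^{\tau(z+z^2/4)}\,\mathcal Lg(z+\mathrm i\xi)\,dz.
$$

For $|\xi|\le R$, replace the segment $[a-\mathrm ib,a+\mathrm ib]$ by the other three sides of the rectangle with vertices $\pm a\pm\mathrm ib$. On the new path, $\mathcal Lg(z+\mathrm i\xi)$ is bounded uniformly in $\xi$. On the left side of the rectangle, $\operatorname{Re}(z+z^2/4)\le-a/2$. On the rest of the path, $|\operatorname{Im}z|\ge b$ and $\operatorname{Re}(z+z^2/4)\le-(\operatorname{Im}z)^2/8$.

Hence $\mathcal F(\gamma_\tau g)=O(e^{-c\tau})$ uniformly on $[-R,R]$, for some $c=c(R)\in(0,1/32)$. By Fourier inversion, $\|\phi_R*(\gamma_\tau g)\|_\infty=O(e^{-c\tau})$. Together with (7), this gives
$$
\|F_\tau-\phi_R*(\gamma_\tau p_R)\|_\infty\le\delta_RN(\tau)+O(e^{-c\tau}). \tag{8}
$$

*Step 3: the order of growth.* Choose $R_0$ with $\delta_{R_0}\le1/2$. By (8),
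$$
\|f(\tau)\|\le N(\tau)\le2\|\gamma_\tau p_{R_0}\|_\infty+O(e^{-c\tau}).
$$
If $p_{R_0}=0$, then $f$ decays exponentially, contrary to $\alpha=0$. Thus there are poles in $[-\mathrm iR_0,\mathrm iR_0]$. Let $L+1$ be their largest order. Then
$$
\|f(\tau)\|\le N(\tau)=O(\tau^L). \tag{9}
$$
Consequently $\mathcal Lf(x+\mathrm i\omega)=O(x^{-L-1})$ as $x\downarrow0$, for every real $\omega$. So no pole on the imaginary axis has order greater than $L+1$.

*Step 4: the leading term.* For fixed $R$, the function
$$
s\mapsto L!\,\tau^{-L}e^{-s^2/\tau}p_R(\tau-s)-\sum_{|\omega|\le R}e^{\mathrm i\omega(\tau-s)}c_\omega
$$
is bounded uniformly for $\tau\ge1$, and it tends pointwise to zero as $\tau\to+\infty$. Integration against $\phi_R$ gives
$$
L!\,\tau^{-L}\big(\phi_R*(\gamma_\tau p_R)\big)(\tau)=q_R(\tau)+o(1).
$$
By (8) and (9), there is a constant $c'$, independent of $R$, such that
$$
\limsup_{\tau\to+\infty}\|L!\,\tau^{-L}f(\tau)-q_R(\tau)\|\le c'\delta_R.
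$$
By (3), $\|q_R-q_{R'}\|_\infty\le c'(\delta_R+\delta_{R'})$. Hence $q_R$ converges uniformly to a function $q$, and $L!\,\tau^{-L}f(\tau)-q(\tau)\to0$. The mean value of $e^{-\mathrm i\omega t}q(t)$ is $c_\omega$, so $q\ne0$. ∎

**Remark 2.** For bounded uniformly continuous $f$ with $\alpha=0$, the asymptotic formula belongs to the classical theory; see [7], [3] and [1, Chapter 4]. Smoothing with a band-limited kernel comes from that theory. The Gaussian window with a contour shift is the standard way of detecting analyticity through the FBI transform. The point of combining them is that the error in (8) is proportional to $N(\tau)$. It can therefore be absorbed before the size of $f$ is known.

### 2.3. The asymptotic form of $Ce^{tA}u$

For an observable $C$, let $r_C:=\limsup_{t\to+\infty}t^{-1}\log\|Ce^{tA}\|$. The next theorem passes from one initial value to all of them. Its meromorphy assumption holds for $C=I$ under (P). It holds for every $C$ with $r_C$ finite if the resolvent is meromorphic in $\mathbb C$.

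**Theorem 3.** *Suppose that $r_C$ is finite and that, for every $u\in X$, the Laplace transform of $Ce^{tA}u$ extends meromorphically to an open set containing $\{\operatorname{Re}z\ge r_C\}$. Suppose that, for one $y_0$, $K_C(t,y_0)$ is bounded on a mesh with bounded gaps.*

*Then there is an integer $L\ge0$ such that $\|Ce^{tA}\|\asymp t^Le^{r_Ct}$ and, for every $u\in X$,*
$$
Ce^{tA}u=e^{r_Ct}\frac{t^L}{L!}\big(q_u(t)+o(1)\big). \tag{10}
$$
*Here $q_u$ is the almost periodic function (5) formed from the Laplace transform of $Ce^{tA}u$, with this $L$ and with $\alpha=r_C$. Moreover, $q_{y_0}\ne0$. For $u\ne0$, $K_C(t,u)$ is bounded for large $t$ if and only if $\inf_t\|q_u(t)\|>0$.*

*Proof.* Assume $\|y_0\|=1$ and $K_C(t,y_0)\le M$ on the mesh. Put
$$
f(t):=Ce^{tA}y_0,\qquad \ell:=\sup_t(t-t^-),\qquad M':=M\sup_{0\le s\le\ell}\|e^{sA}\|.
$$
For all $t\ge0$,
$$
\|f(t)\|\le\|Ce^{tA}\|\le M'\|f(t^-)\|. \tag{11}
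$$
Hence the exponent $\alpha$ of $f$ equals $r_C$. Furthermore,
$$
\|f(t+h)-f(t)\|=\|Ce^{tA}(e^{hA}y_0-y_0)\|\le M'\|e^{hA}y_0-y_0\|\,\|f(t^-)\|.
$$
By strong continuity, this is (4). Theorem 1 gives (10) for $u=y_0$, with $q_{y_0}\ne0$. By (11), $\|Ce^{tA}\|=O(t^Le^{r_Ct})$.

For the lower bound, choose $\ell',c>0$ such that every interval $[t,t+\ell']$ contains a point $s$ with $\|q_{y_0}(s)\|\ge c$. Since $\|f(s)\|\le\|Ce^{tA}\|\,\|e^{(s-t)A}\|$, we obtain $\|Ce^{tA}\|\asymp t^Le^{r_Ct}$. In particular, $L$ does not depend on the choice of $y_0$.

If $\|u\|\le1/(2M)$, then $\|Ce^{tA}(y_0+u)\|\ge\|Ce^{tA}\|/(2M)$ on the mesh. The preceding argument thus applies to $y_0+u$, with the same $L$. Subtraction and scaling give (10) for every $u$. The last assertion follows from (10), the growth law and (3). ∎

## 3. The asymptotic behaviors of $K(t,y_0,\widehat z_0)$ and $K(t,y_0)$

### 3.1. The RLGE condition

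At a pole $\lambda$, write the principal part of $(zI-A)^{-1}$ as the finite sum $\sum_{l\ge0}(z-\lambda)^{-l-1}P_{\lambda l}$. Here $P_{\lambda0}$ is the Riesz projection and $P_{\lambda l}=(A-\lambda I)^lP_{\lambda0}$. We use the standard identities [6, Sections IV.1 and V.3]
$$
P_{\lambda0}e^{tA}=e^{\lambda t}\sum_{l\ge0}\frac{t^l}{l!}P_{\lambda l},\qquad P_{\lambda0}P_{\mu l}=\begin{cases}P_{\lambda l},&\mu=\lambda,\\0,&\mu\neq\lambda.\end{cases} \tag{12}
$$

Suppose that $\Lambda_1\neq\emptyset$ and that its points are poles whose orders have a finite maximum $L+1$. We say that $u$ satisfies the *RLGE condition* if
$$
P_{\lambda L}u\ne0\quad\text{for some }\lambda\in\Lambda_1.
$$
For matrices, this is the condition of [9]. The vectors that violate it form a proper closed subspace.

Here is the main result.

**Theorem 4.** *Under (P), the following statements are equivalent.*

- a) *For some $y_0$, $K(t,y_0)$ is bounded on some mesh with bounded gaps.*
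- b) *$\Lambda_1\ne\emptyset$, the orders of its poles have a finite maximum $L+1$, and $\|e^{tA}\|=O(t^Le^{rt})$.*
- c) *All initial values outside a proper closed subspace are well-conditioned.*

*When they hold, we also have the following.*

1. *$\|e^{tA}\|\asymp t^Le^{rt}$ and, for every $u\in X$,*
$$
e^{tA}u=e^{rt}\frac{t^L}{L!}\big(Q(t)u+o(1)\big),
$$
*where, uniformly in $t$,*
$$
Q(t)u:=\lim_{R\to\infty}\sum_{\lambda\in\Lambda_1}\Big(1-\frac{|\operatorname{Im}\lambda|}R\Big)_+e^{\mathrm it\operatorname{Im}\lambda}P_{\lambda L}u.
$$
2. *An initial value $y_0\neq0$ is well-conditioned if it satisfies the RLGE condition. Otherwise, $K(t,y_0)\to+\infty$.*
3. *If $y_0$ and $\widehat z_0$ satisfy the RLGE condition, then*
$$
K(t,y_0,\widehat z_0)\sim K_\infty(t,y_0,\widehat z_0):=\frac{\|Q(t)\widehat z_0\|}{\|Q(t)\widehat y_0\|},
$$
*and this function of $t$ lies between two positive constants.*

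*Proof.* Assume a), and apply Theorem 3 with $C=I$. It gives point 1 for some integer $L$. Since $q_{y_0}\ne0$, we have $P_{\lambda L}\ne0$ for some $\lambda\in\Lambda_1$. The norm bound gives
$$
\|((\lambda+x)I-A)^{-1}\|=O(x^{-L-1}),\qquad x\downarrow0,
$$
for every $\lambda\in\Lambda_1$. Thus the largest order is $L+1$, and b) holds.

Assume b), and let $P_{\lambda L}y_0\ne0$. Since $P_{\lambda L}e^{tA}y_0=e^{\lambda t}P_{\lambda L}y_0$, the solution never vanishes. So $K(t,y_0)$ is bounded on bounded intervals. By (12),
$$
\|P_{\lambda0}\|\,\|e^{tA}y_0\|\ge\|P_{\lambda0}e^{tA}y_0\|\sim e^{rt}\frac{t^L}{L!}\|P_{\lambda L}y_0\|.
$$
Hence $y_0$ is well-conditioned. This proves c) and the first half of point 2. Clearly, c) implies a).

If $y_0$ violates the RLGE condition, then $Q(t)y_0=0$, and point 1 gives $K(t,y_0)\to+\infty$.

Finally, (12) gives $P_{\lambda0}Q(t)u=e^{\mathrm it\operatorname{Im}\lambda}P_{\lambda L}u$. Therefore
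$$
\inf_{t\in\mathbb R}\|Q(t)u\|\ge\frac{\|P_{\lambda L}u\|}{\|P_{\lambda0}\|},\qquad\lambda\in\Lambda_1. \tag{13}
$$
Since almost periodic functions are bounded, points 1 and (13) imply point 3. ∎

**Remark 5.** Under (P), the set of well-conditioned initial values is either empty or the complement of a proper closed subspace. It is empty whenever $e^{-rt}\|e^{tA}\|$ is not comparable to a non-negative integer power of $t$, however irregular this function may be.

The formula of [9] for the directional condition number thus survives unchanged. For the pointwise condition number, Theorem 4 gives $K(t,y_0)\asymp\|Q(t)\|/\|Q(t)\widehat y_0\|$ under the RLGE condition. The next example shows that $\asymp$ cannot be replaced by the relation $\sim$, which holds for matrices.

**Example 6.** On the Hilbert sum $\mathbb C\oplus\bigoplus_{k\ge1}\mathbb C^2$, let
$$
A=0\oplus\bigoplus_{k\ge1}\Big(\big(\mathrm ik-\tfrac1k\big)I+B\Big),\qquad B=\begin{bmatrix}0&m\\-1/m&0\end{bmatrix},\quad m>1.
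$$
The resolvent is compact, $\Lambda_1=\{0\}$, and $Q(t)$ is the orthogonal projection onto the first summand. For $y_0$ in that summand, $\|Q(t)\|/\|Q(t)\widehat y_0\|=1$. However, $K(t,y_0)=\|e^{tB}\|$ is periodic and equals $m$ at $t=\pi/2$.

### 3.2. What follows from one direction of perturbation?

The direction $Ay_0$ corresponds to an error in the starting time. A bound in this direction alone already determines the form of the solution.

**Corollary 7.** *Suppose that the resolvent of $A$ is meromorphic in $\mathbb C$. Let $y_0\in D(A)$ with $Ay_0\ne0$, and let $\widehat z_0=Ay_0/\|Ay_0\|$. If $K(t,y_0,\widehat z_0)$ is bounded on $[0,+\infty)$, then*
$$
y(t)\sim e^{\alpha t}\frac{t^l}{l!}q(t).
$$
*Here $\alpha$ is the real part of an eigenvalue, $l\ge0$ is an integer, and $q$ is almost periodic with $\inf_t\|q(t)\|>0$.*

*Proof.* The assumption gives $\|y'(t)\|\le M\|y(t)\|$ for some $M$. By Gronwall's inequality, applied forward and backward,
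$$
e^{-Mt}\le\frac{\|y(t)\|}{\|y_0\|}\le e^{Mt},\qquad\|y(t+h)-y(t)\|\le(e^{Mh}-1)\|y(t)\|.
$$
So Theorem 1 applies to $y$ with $\ell=0$. The lower bound for $q$ follows as in (13). ∎

## 4. Can the assumptions be weakened?

### 4.1. Is slow growth of $K(t,y_0)$ enough?

It is not, however slow the growth.

**Example 8.** Let $\varphi$ be non-decreasing, with $\varphi(t)\to+\infty$. Choose positive numbers $s_k\uparrow+\infty$ with $\varphi(s_{k-1})\ge2^k$. On $\ell^2$, let
$$
A=\operatorname{diag}(\mathrm ik-1/s_k)_{k\ge1},\qquad y_0=(2^{-k})_{k\ge1}.
$$
The resolvent is compact, $\|e^{tA}\|=1$ and $\Lambda_1=\emptyset$. For $t\in[s_{k-1},s_k]$, we have $\|e^{tA}y_0\|\ge2^{-k}/e$. Hence $K(t,y_0)=O(\varphi(t))$.

### 4.2. Can the mesh have unbounded gaps?

The next theorem shows that the meshes for which Theorem 4 holds are exactly those with bounded gaps.

**Theorem 9.** *Let $S$ be a mesh with unbounded gaps. There is a generator $A$ on a Hilbert space, satisfying (P) with $r=0$, such that $K(t,y_0)$ is bounded on $S$ for some $y_0$ but no initial value is well-conditioned.*

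*If $S=\{0=t_0<t_1<\cdots\}$ and $t_k-t_{k-1}\to+\infty$, then $A$ can be chosen with empty spectrum.*

Choose gaps $(t_k-d_k,t_k)$ of $S$, with $t_k\in S$ and $d_k\to+\infty$. In the second case of the theorem, take all the gaps. Define
$$
\rho(t):=(1+t)(1+t-t^-),\qquad Z:=L^2\big((0,+\infty),\rho(t)^{-2}dt\big).
$$
For $g\in L^2$ of bounded support, let $Jg(t):=\int_t^\infty g(s)\,ds$. The following lemma is proved in Appendix A.

**Lemma 10.** *There are $k_0$ and functions $g_k\in L^2(0,+\infty)$ of bounded support, $k\ge k_0$, such that*
$$
\Big|\int_{t_k}^{t_k+1}g_k(t)\,dt\Big|\ge\frac{1+t_k}2, \tag{14}
$$
*and such that the numbers $b_j:=\sup_{k\ge k_0}\|J^jg_k\|_Z$, $j\ge0$, are finite and satisfy $b_j^{1/j}\to0$.*

We now turn these functions into a semigroup. Building counterexamples from translation semigroups whose norm also controls the resolvent is a known device. See [4], and see [5] for examples with empty spectrum.

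**Proposition 11.** *There are a generator $A$ on a Hilbert space, a vector $y_0$ and $c>0$ such that $\sigma(A)=\emptyset$ and*
$$
\begin{aligned}
\|e^{tA}\|&\le(1+t)^2, && t\ge0,\\
\|e^{tA}\|&\le2(1+t), && t\in S,\\
\|e^{t_kA}y_0\|&\ge c(1+t_k), && k\ge k_0.
\end{aligned}
$$

*Proof.* For $s,t\ge0$, write
$$
\frac{\rho(s+t)}{\rho(s)}=\frac{1+s+t}{1+s}\cdot\frac{1+(s+t)-(s+t)^-}{1+s-s^-}.
$$
Each factor is at most $1+t$. If $t\in S$, then $(s+t)^-\ge t$, so the second factor is also at most $1+s$. Moreover,
$$
(1+s+t)(1+\min\{s,t\})\le2(1+s)(1+t).
$$
Hence the left shifts $U(t)g:=g(\cdot+t)$ on $Z$ satisfy the first two bounds of the proposition. They form a $C_0$-semigroup, since continuous functions of compact support are dense in $Z$.

For $j\ge1$, put $\varepsilon_j:=\sup_{i\ge j}b_i^{1/i}>0$ and $a_j:=(2\varepsilon_j)^{-j}$. Put also $a_0:=1$. Then
$$
a_jb_j\le2^{-j},\qquad \frac{a_j}{a_{j+1}}\le2\varepsilon_{j+1}\to0,\qquad j\ge1. \tag{15}
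$$
Consider the sequences $(a_jJ^jg)_{j\ge0}$ that belong to $\ell^2(Z)$, where $g\in L^2$ has bounded support. Let $H$ be the closure of this subspace in $\ell^2(Z)$.

The coordinatewise action of $U(t)$ preserves $H$, because $U(t)$ commutes with $J$. It defines a $C_0$-semigroup on $H$ with the same norm bounds, still denoted by $U(t)$. Let $B$ be its generator.

The weighted shift
$$
(Wx)_j:=\frac{a_j}{a_{j+1}}x_{j+1}
$$
corresponds to $g\mapsto Jg$, so it also preserves $H$. It is bounded and quasinilpotent by (15), and it commutes with $U(t)$. The identity
$$
U(t)Wx-Wx=-\int_0^tU(s)x\,ds
$$
holds for the sequences defining $H$, and hence on $H$. Thus $BW=-I$ on $H$ and $WB=-I$ on $D(B)$. Since $B^{-1}=-W$ is quasinilpotent, $\sigma(B)=\emptyset$.

Set $A:=B^*$. Then $e^{tA}=U(t)^*$ and $\sigma(A)=\emptyset$. Let $y_0\in H$ represent the bounded functional $x\mapsto\int_0^1x_0(s)\,ds$. By (15), the vectors $x^{(k)}:=(a_jJ^jg_k)_{j\ge0}$ are bounded in $H$. Finally,
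$$
\langle x^{(k)},e^{t_kA}y_0\rangle=\langle U(t_k)x^{(k)},y_0\rangle=\int_{t_k}^{t_k+1}g_k(t)\,dt,
$$
and (14) gives the last bound. ∎

*Proof of Theorem 9.* Let $A$ and $y_0$ be as in Proposition 11. Then $r=0$. The solution $e^{tA}y_0$ is non-zero at arbitrarily large times, so it never vanishes. Therefore $\sup_kK(t_k,y_0)<+\infty$. Since $\Lambda_1=\emptyset$, Theorem 4 shows that no initial value is well-conditioned. This proves the second assertion.

For a general $S$, use the orthogonal sum
$$
A\oplus\begin{bmatrix}0&1\\0&0\end{bmatrix}.
$$
Its growth bound is $0$, and its spectrum is the single pole $0$. The solution starting at the second basis vector of $\mathbb C^2$ has norm $\sqrt{1+t^2}$, so its condition number is at most $2\sqrt2$ on $S$.

The vector $y_0\oplus0$ violates the RLGE condition, but its condition number is bounded along $t_k$. Thus point 2 of Theorem 4 fails, and no initial value can be well-conditioned. ∎

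**Corollary 12.** *The implication (2) is false, even for a Hilbert space semigroup with $\sigma(A)=\emptyset$, $r=0$ and $\|e^{tA}\|\le(1+t)^2$.*

*Proof.* Use Proposition 11 with $S=\{k^2:k\ge0\}$. If (2) held, then $e^{tA}u/\|e^{tA}\|\to0$ for all $u\in D(A)$, and by density for all $u$. This fails for $u=y_0$. ∎

### 4.3. Can poles be replaced by isolated singularities?

They cannot. Even when $\sigma(A)=\{0\}$, the ill-conditioned initial values can be prescribed by an arbitrary closed union of lines in $\mathbb C^d$.

**Theorem 13.** *Let $E=\mathbb C^d$ with $d\ge2$, and let $\Gamma\subseteq E$ be a non-empty closed union of complex lines through $0$. There are a Hilbert space $X\supseteq E$ and a compact operator $A$ on $X$, with $\sigma(A)=\{0\}$, such that $y_0\ne0$ is well-conditioned if and only if its orthogonal projection onto $E$ does not belong to $\Gamma$.*

*Proof.* Choose unit vectors $u_k\in\Gamma$ having every unit vector of $\Gamma$ as a cluster point. Let $\Pi_k$ be the orthogonal projection of $E$ onto $u_k^\perp$. Put
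$$
w_k(t)^2:=\sum_{j=1}^k\frac{(\varepsilon_kt)^{2j}}{(j!)^2},\qquad w(t)^2:=1+\sum_{k\ge1}w_k(t)^2.
$$

We choose the numbers $\varepsilon_k$, together with times $\tau_k$, recursively. First take $0<\varepsilon_k\le e^{-k^2}$ so small that $w_k(\tau_i)^2\le2^{-k}$ for all $i<k$. Then take $\tau_k\ge k$ such that
$$
w_k(\tau_k)^2\ge k\Big(2+\sum_{i<k}w_i(\tau_k)^2\Big).
$$
This is possible because $w_k^2$ has higher degree than the preceding polynomials. It follows that
$$
w_k(\tau_k)/w(\tau_k)\to1. \tag{16}
$$

Let $X:=E\oplus\bigoplus_{k\ge1}E^k$, with elements $(v,x)$. Define $A(v,x)$ to have first component $0$ and $k$-th block
$$
\varepsilon_k\,(\Pi_kv,\ x_{k,1},\dots,x_{k,k-1}).
$$
Since $\sum\varepsilon_k^2<+\infty$, the operator $A$ is a norm limit of finite-rank operators. It has no non-zero eigenvalue, so $\sigma(A)=\{0\}$. The exponential series gives
$$
\|e^{tA}(v,0)\|^2=\|v\|^2+\sum_kw_k(t)^2\|\Pi_kv\|^2 \tag{17}
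$$
and
$$
\|e^{tA}(0,x)\|\le\|x\|\sup_k\nu_k(t),\qquad\nu_k(t):=\sum_{j=0}^{k-1}\frac{(\varepsilon_kt)^j}{j!}.
$$

We claim that $\sup_k\nu_k(t)=o(w(t))$. If $\varepsilon_kt\le k^2$, then $\nu_k(t)\le1+\varepsilon_kte^{k^2}\le1+t$, whereas $w(t)\ge(\varepsilon_2t)^2/2$. If $\varepsilon_kt>k^2$, then the Cauchy–Schwarz inequality gives
$$
\frac{\nu_k(t)}{w(t)}\le\frac{k^{3/2}}{\varepsilon_kt}\le k^{-1/2}.
$$
The first bound handles any finite set of indices as $t\to+\infty$, and the second handles all large indices. The claim follows.

Summing (17) over an orthonormal basis of $E$ gives $\|e^{tA}\|^2\ge(1-1/d)w(t)^2$. With (17) and the claim, this shows that $\|e^{tA}\|\asymp w(t)$.

If $v\notin\Gamma$, then (17) gives
$$
\|e^{tA}(v,x)\|\ge\big(\operatorname{dist}(v,\Gamma)-o(1)\big)w(t).
$$
Since $e^{tA}$ is invertible, $(v,x)$ is well-conditioned. If $v\in\Gamma$, then $\liminf_k\|\Pi_kv\|=0$. By (16) and (17),
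$$
\frac{\|e^{\tau_kA}(v,x)\|}{w(\tau_k)}=\|\Pi_kv\|+o(1),
$$
so $(v,x)$ is not well-conditioned. ∎

**Remark 14.** If $\Gamma\ne E$ has interior points, then the well-conditioned and the ill-conditioned initial values both contain non-empty open sets. Neither behavior is generic.

## 5. Conclusion

We have asked what a single well-conditioned solution of (1) reveals about the others. The results are as follows.

- Under (P), one condition number that is bounded on a mesh with bounded gaps forces $\|e^{tA}\|\asymp t^Le^{rt}$. The RLGE condition then separates the bounded condition numbers from those tending to infinity. For RLGE data, the matrix formula for $K_\infty(t,y_0,\widehat z_0)$ remains valid (Theorem 4).
- Under the corresponding meromorphy and boundedness assumptions, almost periodic asymptotic forms also hold for observables and for a single solution (Theorem 3 and Corollary 7).
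- Theorem 4 fails if boundedness is replaced by slow growth, if the mesh has unbounded gaps, or if poles are replaced by isolated singularities (Example 8 and Theorems 9 and 13).
- The relative form (2) of Batty's theorem does not hold without a further assumption, such as the regularity of $\|e^{tA}\|$ used in [12] (Corollary 12).

Unlike [9], we give no finite-time precision for the asymptotic forms, and we do not treat the global condition number. The generators in Theorem 9 satisfy (P), but we do not claim that their resolvents are compact.

## Appendix A. The functions $g_k$

We prove Lemma 10. Before a final filtering, $g_k$ consists of a plateau on $(t_k,t_k+1)$ preceded by an oscillation that almost cancels its low frequencies. The oscillation is large, but it lies at the end of a long gap, where $\rho$ is large too. The filter then removes the remaining low frequencies.

In this appendix, $D:=-d/ds$, and $\|\cdot\|_2$ is the unweighted $L^2$ norm.

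### A.1. The plateau

Fix a smooth $\theta:\mathbb R\to[0,1]$ with $\theta=0$ on $(-\infty,-1]$ and $\theta=1$ on $[0,+\infty)$. For $n\ge12$, put
$$
u_n(s):=\theta(s)\frac{(1-s)_+^n}{n!},\qquad R:=\frac n{12}\ge1.
$$
The function $u_n$ belongs to the Sobolev space $H^n(\mathbb R)$ and is supported in $[-1,1]$. We have
$$
D^{n-j}u_n(s)=\frac{(1-s)^j}{j!},\qquad0<s<1,\quad0\le j\le n, \tag{18}
$$
and
$$
\|u_n\|_2\le\sqrt2\,\Big(\frac{2e}n\Big)^n\le\frac12(2R)^{-n}. \tag{19}
$$

Since $d_k\to+\infty$, we can choose $n=n_k\to\infty$ so slowly that, for all large $k$,
$$
\max_{0\le i\le n}\|D^iu_n\|_2\le d_kR^{-n}. \tag{20}
$$
Choose $k_0$ such that (20), $n_k\ge12$ and $t_k\ge96$ hold for $k\ge k_0$. For such $k$, put $m:=\lfloor Rt_k/8\rfloor$. Then
$$
2m\ge Rt_k/8\ge n. \tag{21}
$$

### A.2. The filter

The function $\beta(\xi):=\big(\sin(\xi/R)/(\xi/R)\big)^2$ is the Fourier transform of a probability density supported in $[-2/R,2/R]$. It satisfies
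$$
0\le\beta\le1,\qquad1-\beta\le\xi^2/R^2,\qquad\beta\le R^2/\xi^2.
$$
Define
$$
\Psi:=\sum_{i=m}^{2m}\binom{2m}i(1-\beta)^i\beta^{2m-i}.
$$
By the binomial theorem, $0\le\Psi\le1$, $\Psi\le4^m(1-\beta)^m$ and $1-\Psi\le4^m\beta^m$. Therefore
$$
\Psi(\xi)\le\Big(\frac{2|\xi|}R\Big)^i,\qquad1-\Psi(\xi)\le\Big(\frac{2R}{|\xi|}\Big)^i,\qquad0\le i\le2m. \tag{22}
$$

Since $\Psi$ is a polynomial of degree at most $2m$ in $\beta$, it is the Fourier transform of a finite measure $\mu$ supported in $[-4m/R,4m/R]\subseteq[-t_k/2,t_k/2]$. Set
$$
f:=\mu*D^nu_n,\qquad g_k(t):=(1+t_k)f(t-t_k).
$$

The function $f$ is supported in $[-t_k/2-1,\,t_k/2+1]$, and $\mathcal Ff$ vanishes at $0$ to order at least $j_0:=n+2m$. Hence, for $j\le j_0$, the function $J^jf$ is supported in the same interval, and
$$
\mathcal F(J^jf)(\xi)=\Psi(\xi)(-\mathrm i\xi)^{n-j}\mathcal Fu_n(\xi).
$$
Plancherel's theorem, together with (19), (21) and (22), gives
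$$
\|J^jf-D^{n-j}u_n\|_2\le\tfrac12(2R)^{-j},\qquad0\le j\le n, \tag{23}
$$
$$
\|J^jf\|_2\le(2/R)^j,\qquad n\le j\le j_0. \tag{24}
$$
By (18) and (23) with $j=0$, we have $\big|\int_0^1f(s)\,ds-1\big|\le1/2$. This proves (14).

### A.3. The weighted norms

For $j\le j_0$, the function $J^jg_k$ is supported in $[t_k/4,2t_k]$. On this interval, $(1+t_k)/\rho\le4$. On $(t_k-1,t_k)$ we have the stronger bound $(1+t_k)/\rho\le4/d_k$. We distinguish three ranges of $j$.

For $0\le j\le n$, split $D^{n-j}u_n$ into its parts on $(0,1)$ and $(-1,0)$. By (18), (20) and (23),
$$
\|J^jg_k\|_Z\le\frac4{j!}+4R^{-n}+2(2R)^{-j}\le\frac4{j!}+6R^{-j}.
$$

For $n\le j\le j_0$, (24) gives $\|J^jg_k\|_Z\le4(2/R)^j$.

For $j=j_0+i$ with $i\ge1$, the norm of $J^i$ on $L^2(0,2t_k)$ is at most
$$
\frac{(2t_k)^i}{i!}\le e^{Rt_k}\Big(\frac2R\Big)^i.
$$
Since $\rho\ge1$, (24) and (21) give
$$
\|J^jg_k\|_Z\le(1+t_k)e^{Rt_k}\Big(\frac2R\Big)^j\le e^{2Rt_k}\Big(\frac2R\Big)^j\le\Big(\frac{2e^{16}}R\Big)^j.
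$$

As $R=n_k/12$, the three ranges together yield
$$
\|J^jg_k\|_Z\le\frac4{j!}+6\Big(\frac{24e^{16}}{n_k}\Big)^j,\qquad j\ge0,\quad k\ge k_0.
$$

Let $\varepsilon>0$. For all but finitely many $k$, we have $24e^{16}/n_k\le\varepsilon$. Each of the remaining $k$ satisfies $\|J^jg_k\|_Z\le\|g_k\|_2(2t_k)^j/j!$. Hence every $b_j$ is finite, and $b_j=O(\varepsilon^j)$. Since $\varepsilon$ is arbitrary, $b_j^{1/j}\to0$. ∎
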